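# Monodic Temporal Resolution over Well-Quasi-Ordered Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over constant domains, monodic first-order temporal logic ceases to be recursively enumerable (r.e.) once equality or a rigid binary relation is added. We show that over expanding domains both can be handled by temporal resolution. We give a calculus with one resolution rule and prove it complete in four settings, in each of which the finitely coloured domains are well-quasi-ordered by embeddability. Three results follow.

First, over countable expanding trees and linear orders, with a rigid order and unary flexible predicates, monodic logic is r.e. even with equality and monadic second-order quantifiers. Second, without rigid relations, validity in the whole first-order monodic fragment with equality is $\Sigma^0_3$-complete over expanding domains, and its two-variable part with counting is r.e. Third, over growing finite graphs from a hereditary class, monodic monadic second-order logic with parity and unary flexible predicates is r.e. if, and only if, the 2-coloured graphs of the class are well-quasi-ordered. The last result uses recent theorems of structural graph theory.

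## 1 Introduction

First-Order Temporal Logic (FOTL) is a natural language for systems with many components, but it has no complete proof system. Its best known well-behaved part is the *monodic* fragment of Hodkinson, Wolter and Zakharyaschev [18], in which temporal operators apply to formulae with at most one free variable. This fragment was axiomatised in [25], and Degtyarev, Fisher and Konev gave a clausal resolution calculus for it [9].

Two everyday requirements lie outside the fragment. To say that at most one process moves, we need equality. To say that processes keep their relative places in a queue, a hierarchy or a network, we need a rigid binary relation, and rigidity is not a monodic condition. Over constant domains, either addition destroys recursive enumerability [10, 14, 25], although guarded uses of equality are harmless [17].

Our starting point is an observation made in [9]: over *expanding* domains, a refutation only needs to pass existential information from one moment to the next. We allow it to pass on much richer properties that are preserved under embeddings. The behaviour graph of a problem then becomes infinite, and well-quasi-ordering takes over the role of its finiteness. The resulting completeness theorem (Theorem 3) has the following consequences.

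- **Trees and linear orders** (Theorem 4). Rabin's theorem has a temporal counterpart. Over countable expanding forests, with a rigid order and unary flexible predicates, monodic monadic second-order logic is r.e. Over finite flows of time it is decidable.
- **Equality** (Theorem 5). Without rigid relations, first-order monodic logic with equality is $\Sigma^0_3$-complete over expanding domains, whereas it is $\Pi^1_1$-hard over constant domains [16]. Its two-variable part with counting is r.e. This part contains the fragment that [10] proves not to be r.e. over constant domains.
- **The boundary** (Theorem 6). Suppose that the domains are finite graphs from a hereditary class, edges are rigid and flexible predicates are unary. Then monodic monadic second-order logic with parity is r.e. exactly when the 2-coloured graphs of the class are well-quasi-ordered. In this setting, our calculus is complete whenever any effective calculus is.

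Well-quasi-orders have been applied to expanding domains before. Konev, Wolter and Zakharyaschev [19] used Kruskal's theorem to enumerate propositional temporal logics over finite expanding transitive frames; related modal results are in [13, 15]. Hampson and Kurucz [16] proved that the one-variable fragment with counting to two is r.e. but undecidable over expanding domains. Artale et al. [3] obtained decidability for larger fragments with counting, over finite flows of time. Termination arguments based on upward closed sets are standard for well-structured systems [1], and were connected with universal invariants in [22].

The main additional difficulty here comes from infinite worlds. A well-quasi-order gives every upward closed class a finite basis, but the infinite structures in that basis need not be describable by formulae. We therefore compute loops forwards from definable classes of worlds, so that every stage remains definable. A model is then assembled either by a Henkin construction or from regular forests.

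The paper is organised as follows. Sections 2 and 3 introduce the logic and its normal form. Section 4 presents the calculus, and Section 5 proves completeness in three of the four settings. Forests, equality and graphs are treated in Sections 6, 7 and 8, and Section 9 concludes.

## 2 Temporal Logic over Expanding Domains

Fix a finite set $\rho$ of *rigid* predicate symbols. All other predicate symbols are *flexible*. *Classical* formulae are those of CMSO, that is, first-order logic with equality, quantifiers over sets, and atoms $\mathrm{Even}(X)$ saying that $X$ is finite and of even size. Finiteness of a set is definable in CMSO, and so are the quantifiers $\exists^{\ge k}$ for $k\le\omega$.

Temporal formulae may also use $\bigcirc$ ('next') and $\mathrm U$ ('until'), from which $\Diamond$ and $\Box$ are defined as usual. A proposition abbreviates a sentence $\forall x\,P(x)$.

**Definition 1 (Monodic Formula).** A formula is *monodic* if every subformula whose main connective is temporal has at most one free individual variable and no free set variable. It is *monadic* if its flexible predicates are unary, and *first-order* if it has no set variables.

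Throughout, $\mathcal K$ is an isomorphism-closed class of non-empty countable (possibly finite) $\rho$-structures. Substructures are non-empty and induced, and an embedding is an isomorphism onto a substructure. A *world* is a structure whose $\rho$-reduct lies in $\mathcal K$.

**Definition 2 (Temporal Structure).** A *temporal structure over $\mathcal K$* is a sequence of worlds $W_0,W_1,\dots$, with domains $D_0\subseteq D_1\subseteq\cdots$, such that the $\rho$-reduct of each $W_n$ is a substructure of that of $W_{n+1}$.

At moment $n$, quantifiers range over $D_n$ and its subsets. Temporal operators have their usual meaning. A sentence is *satisfiable* over $\mathcal K$ if it holds at moment $0$ of some temporal structure, and *valid* if its negation is not satisfiable. For classical sentences, $\models$ denotes consequence over all worlds.

*Note 1.* In the presence of equality, rigid constants and flexible function symbols can be replaced by their graphs without affecting monodicity, so we omit them. For first-order sentences over sets or forests, countability is no restriction, by the Löwenheim–Skolem theorem.

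**Definition 3 (Labelled Well-Quasi-Order).** The class $\mathcal K$ is *$k$-wqo* if, in every infinite sequence of its members with elements coloured by $1,\dots,k$, some structure has a colour-preserving embedding into a later one. It is *labelled-wqo* if it is $k$-wqo for all $k$. It is *universal* if a countable structure belongs to $\mathcal K$ exactly when all its finite substructures do.

We use the standard fact that every upward closed class in a well-quasi-order is the upward closure of finitely many elements, called a *basis*.

The class of countable sets is labelled-wqo, by Dickson's lemma for $(\omega+1)^k$. So is the class of countable linear orders [20]. A *forest* is a partial order in which the elements above any given element form a chain. Forests include all trees and all linear orders. Countable forests, and more generally countable series-parallel orders, are labelled-wqo [5, 24]; see also [21].

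## 3 Divided Separated Normal Form

We use a variant of the normal form of [9], in which step clauses come in complementary pairs.

**Definition 4 (Temporal Problem).** A *temporal problem* is a quadruple $\langle\mathcal U,\mathcal I,\mathcal S,\mathcal E\rangle$, where

1. the universal part $\mathcal U$ and the initial part $\mathcal I$ are finite sets of classical sentences;
2. the step part $\mathcal S$ consists of clauses $P_i(x)\equiv\bigcirc P_i'(x)$ for $1\le i\le m$, with $2m$ distinct unary flexible predicates;
3. the eventuality part $\mathcal E$ is a finite non-empty set of clauses $\Diamond L(x)$, where $L$ is classical and has at most $x$ free.

The problem stands for the sentence $\mathcal I\wedge\Box\,\mathcal U\wedge\Box\forall x\,\mathcal S\wedge\Box\forall x\,\mathcal E$.

**Theorem 1 (Transformation).** *Every monodic sentence can be effectively transformed into a temporal problem that is satisfiable over the same classes $\mathcal K$. The transformation preserves being monadic, being first-order, and being in the two-variable fragment with counting.*

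*Proof.* For each temporal subformula $\theta$, written with free variable at most $x$, take new predicates $P,P'$ and the step clause $P(x)\equiv\bigcirc P'(x)$. The *surrogate* of $\theta$ is $P(x)$ if $\theta=\bigcirc\phi$, and $P'(x)$ if $\theta=\phi\,\mathrm U\,\psi$. If $\theta$ is closed, we prefix the surrogate with $\forall x$. Let $\bar\phi$ be $\phi$ with its maximal temporal subformulae replaced by their surrogates.

For $\theta=\bigcirc\phi$, put $\forall x(P'(x)\equiv\bar\phi)$ into $\mathcal U$. For $\theta=\phi\,\mathrm U\,\psi$, put
$$\forall x\bigl(P'(x)\equiv\bar\psi\vee(\bar\phi\wedge P(x))\bigr)$$
into $\mathcal U$, and $\Diamond(P'(x)\Rightarrow\bar\psi)$ into $\mathcal E$. Add $\Diamond\mathbf{true}$ to $\mathcal E$. For the given sentence $\chi$, let $\mathcal I=\{\bar\chi\}$.

A model of $\chi$ becomes a model of the problem if we read $P'$ as $\phi$ in the first case, as $\theta$ in the second, and $P$ as $\bigcirc P'$. Conversely, in a model of the problem each surrogate is equivalent to its subformula, by induction. For $\mathrm U$, the displayed clause shows that $\theta$ implies $P'$. It also shows that $P'$ implies $\theta$ unless $P'\wedge\neg\psi$ holds for ever, which the eventuality excludes. ∎

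From now on, worlds interpret the signature of a given problem. Let $\tau=\rho\cup\{P_1,\dots,P_m\}$. A *memory* is a $\tau$-structure whose $\rho$-reduct lies in $\mathcal K$. Each world $W$ has two memories:

- $\mathrm{out}(W)$ is its $\tau$-reduct;
- $\mathrm{in}(W)$ has the same domain and rigid relations, but interprets each $P_i$ by $P_i'$.

Rigidity and the step part together say precisely that $\mathrm{out}(W_n)$ is a substructure of $\mathrm{in}(W_{n+1})$.

## 4 Temporal Resolution

We consider three kinds of classical $\tau$-formulae $A(x)$, each with at most $x$ free.

- *Existential:* existential first-order formulae.
- *Counting:* disjunctions of formulae $\gamma(x)\wedge\bigwedge_j\exists^{\ge k_j}y\,\gamma_j(y)$, where $k_j\le\omega$ and $\gamma,\gamma_j$ are Boolean combinations of the $P_i$.
- *Relativised:* disjunctions of formulae $\exists Y(Y(x)\wedge\phi^Y(x))$, where $\phi^Y$ is an arbitrary classical formula with all its quantifiers restricted to $Y$.

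All these formulae are preserved under embeddings. An instance of the calculus declares one of the three kinds *admissible*.

**Definition 5 (Derived Step Clauses).** Let $A(x)$ be admissible, and let $A'(x)$ result from replacing each $P_i$ by $P_i'$. Then $A(x)\Rightarrow\bigcirc A'(x)$ is a *derived step clause*.

Thus, in a world $W$, the formula $A$ describes $\mathrm{out}(W)$ and $A'$ describes $\mathrm{in}(W)$.

**Inference Rules.** Here $\mathcal U$ is the current universal part.

- *Eventuality resolution rule:*
$$\frac{A(x)\Rightarrow\bigcirc A'(x)\qquad\Diamond L(x)}{\forall x\,\neg A(x)}$$
where $\Diamond L(x)\in\mathcal E$ and the *loop* side condition $\mathcal U\models\forall x\bigl(A'(x)\Rightarrow\neg L(x)\wedge A(x)\bigr)$ holds.
- *Initial termination rule:* derive $\bot$ if $\mathcal U\cup\mathcal I\models\bot$.

A *derivation* adds the conclusions of the first rule to $\mathcal U$, one at a time. A *refutation* is a finite derivation that ends with the second rule. The step resolution rule of [9] corresponds to the case where $A'$ is inconsistent with $\mathcal U$.

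*Example 1.* Let $\mathcal I$ say that $P$ is non-empty and is strictly ordered, without a maximal element, by a flexible relation. Let $\mathcal U$ say that at most one $x$ satisfies $P'(x)\wedge\neg P(x)$. Take the step clause $P(x)\equiv\bigcirc P'(x)$ and the eventuality $\Diamond\forall y\,\neg P(y)$. The derived clause
$$\exists^{\ge\omega}y\,P(y)\Rightarrow\bigcirc\exists^{\ge\omega}y\,P'(y)$$
satisfies the loop condition. We conclude that $P$ is always finite, which contradicts $\mathcal I$.

**Theorem 2 (Soundness of Temporal Resolution).** *For every $\mathcal K$, a problem with a refutation is unsatisfiable over $\mathcal K$.*

*Proof.* Consider a model of the current problem and an application of the eventuality rule. If $A(d)$ holds at moment $n$, then $A'(d)$ holds at $n+1$, because $A$ is preserved under embeddings. By the loop condition, $\neg L(d)$ and $A(d)$ hold at $n+1$. By induction, $L(d)$ fails at all moments after $n$, contrary to the eventuality. So the conclusion of the rule holds at every moment. The termination rule is clearly sound. ∎

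**Theorem 3 (Completeness of Temporal Resolution).** *In each of the following settings, every problem that is unsatisfiable over $\mathcal K$ has a refutation.*

| | Class $\mathcal K$ | Problems | Admissible formulae |
|---|---|---|---|
| (a) | any labelled-wqo class of finite structures | all | existential |
| (b) | all countable sets ($\rho=\emptyset$) | all | counting |
| (c) | any universal labelled-wqo class | first-order monadic | relativised |
| (d) | all countable forests | monadic | relativised |

Cases (a)–(c) are proved in Section 5, and case (d) in Section 6.

## 5 Completeness of Temporal Resolution

As in [9], we relate the rules to a behaviour graph. We first apply the eventuality rule until it yields nothing new. We then show that eventualities are reachable in the remaining graph, and use this to build a model. In this section $\mathcal K$ is labelled-wqo.

A *pointed* world or memory is one with a distinguished element. A pointed memory can be viewed as a member of $\mathcal K$ coloured with $2^{m+1}$ colours. Hence pointed memories are well-quasi-ordered by point-preserving embeddings.

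**Definition 6 (Saturation).** A universal part $\mathcal U$ is *saturated* if it entails the conclusion of every application of the eventuality rule with respect to $\mathcal U$.

**Lemma 1.** *Some finite derivation produces a saturated universal part.*

*Proof.* Otherwise there is an infinite derivation $\mathcal U_{i+1}=\mathcal U_i\cup\{\forall x\,\neg A_i(x)\}$ in which no conclusion is entailed by the preceding universal part. Choose $(W_i,a_i)$ with $W_i\models\mathcal U_i$ and $W_i\models A_i(a_i)$. For some $i<j$, the pointed memory $(\mathrm{out}(W_i),a_i)$ embeds into $(\mathrm{out}(W_j),a_j)$. Then $W_j\models A_i(a_j)$, although $\forall x\,\neg A_i(x)$ belongs to $\mathcal U_j$. ∎

For the rest of the completeness proof, $\mathcal U_0$ is the original universal part and $\mathcal U$ is a saturated one derived from it. If $\mathcal U\cup\mathcal I\models\bot$, we have a refutation. So we assume that some world satisfies $\mathcal U\cup\mathcal I$, and show that the original problem is satisfiable.

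**Definition 7 (Behaviour Graph).** The vertices of the *behaviour graph* are the pointed worlds $(W,a)$ with $W\models\mathcal U$. There is an edge from $(W,a)$ to $(V,b)$ if some embedding of $\mathrm{out}(W)$ into $\mathrm{in}(V)$ sends $a$ to $b$.

For an isomorphism-closed class $\mathcal C$ of vertices, let $R_k(\mathcal C)$ be the class of end points of paths of length $k$ that start in $\mathcal C$. The *loop class* $\Lambda(\mathcal C)$ consists of the pointed memories into which $(\mathrm{out}(W),a)$ embeds for some $(W,a)\in\bigcup_{k\ge0}R_k(\mathcal C)$.

**Lemma 2.** *Suppose that $\mathcal C$ is non-empty and that an admissible formula defines $\Lambda(\mathcal C)$. Then, for every $\Diamond L(x)\in\mathcal E$, there are $k\ge1$ and $(V,b)\in R_k(\mathcal C)$ with $V\models L(b)$.*

*Proof.* Let $A(x)$ define $\Lambda(\mathcal C)$, and suppose that the claim fails for $L$. We check the loop condition. Let $V\models\mathcal U$ and $V\models A'(b)$. Then $(\mathrm{in}(V),b)\in\Lambda(\mathcal C)$, so there is an edge to $(V,b)$ from a member of some $R_k(\mathcal C)$. Thus $(V,b)\in R_{k+1}(\mathcal C)$. This gives $V\models A(b)$, and our supposition gives $V\models\neg L(b)$.

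The rule therefore applies, and $\mathcal U\models\forall x\,\neg A(x)$ by saturation. But the members of $\mathcal C$ satisfy both $\mathcal U$ and $A$. ∎

A *history of length $n$* is a sequence $W_0,\dots,W_n$ of worlds satisfying $\mathcal U$, such that $W_0\models\mathcal I$ and $\mathrm{out}(W_i)$ is a substructure of $\mathrm{in}(W_{i+1})$ for all $i<n$. A path starting at $(W_n,a)$ can be appended to such a history, by renaming elements so that its embeddings become inclusions.

**Lemma 3 (Existence of a Model).** *Let $\mathcal R$ be an isomorphism-closed class of worlds satisfying $\mathcal U$, one of which satisfies $\mathcal I$. Suppose that for all $W\in\mathcal R$, $a\in W$ and $\Diamond L(x)\in\mathcal E$, a path of positive length leads from $(W,a)$ to some $(V,b)$ with $V\in\mathcal R$ and $V\models L(b)$. Then the problem is satisfiable.*

*Proof.* Since worlds are countable, we can name the elements that first appear at moment $n$ by pairs $(n,i)$. Fix a list in which every pair consisting of a name and an eventuality occurs infinitely often.

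Start with a world of $\mathcal R$ satisfying $\mathcal I$, and go through the list. At each stage the current history ends in some $W\in\mathcal R$. If the next entry is $(a,\Diamond L)$ and $a\in W$, append the path given by the hypothesis. Otherwise skip the entry.

As $W_0$ and $\mathcal E$ are non-empty, this produces an infinite sequence. It satisfies the initial, universal and step parts, and every element satisfies every $L$ infinitely often. ∎

*Proof of Theorem 3(a) and (b).* In both cases, for each pointed memory $(M,a)$, an admissible formula says that $(M,a)$ embeds into the structure at hand. In case (a), take the diagram of $M$, write $x$ for $a$, and quantify the other elements existentially. In case (b), specify the colour of $x$ and require at least as many elements of each colour as $M$ has.

Every loop class is upward closed, so it has a finite basis and is defined by a disjunction of such formulae. Hence Lemma 2 applies to the isomorphism class of every vertex. Now use Lemma 3, with $\mathcal R$ the class of all worlds satisfying $\mathcal U$. ∎

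In the remaining cases, individual memories need not be definable. The next lemma avoids describing the basis.

**Lemma 4.** *Let the problem be monadic and let $\mathcal K$ be closed under substructures. If a classical formula defines $\mathcal C$, then each $R_k(\mathcal C)$ is defined by a classical formula, and $\Lambda(\mathcal C)$ is defined by a relativised formula.*

*Proof.* Suppose that $\theta_k(x)$ defines $R_k(\mathcal C)$. Replace its flexible predicates other than $P_1,\dots,P_m$ by set variables, and quantify these existentially. Call the result $\phi_k(x)$, and put
$$A_k(x)=\exists Y\bigl(Y(x)\wedge\phi_k^Y(x)\bigr).$$
Since $\mathcal K$ is closed under substructures, a pointed memory satisfies $A_k$ exactly when $(\mathrm{out}(W),a)$ embeds into it for some $(W,a)\in R_k(\mathcal C)$. Consequently, $\theta_{k+1}(x)=\mathcal U\wedge A_k'(x)$ defines $R_{k+1}(\mathcal C)$.

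The class $\Lambda(\mathcal C)$ is the union of the upward closed classes defined by the $A_k$. Its finite basis is covered by finitely many of them. So $A_0\vee\dots\vee A_r$ defines it for some $r$. ∎

Lemmas 2 and 4 show that *some* member of each non-empty definable class can fulfil a given eventuality. We cannot choose which member does so. In case (c), we therefore never fix an entire world, but commit ourselves to finitely many first-order facts at a time.

We need to describe a history inside its last world, much as initial states are encoded in [9, Section 6]. For each $i<n$, take a set variable for $D_i$, and one for the value of each flexible predicate at moment $i$. A property of $W_i$ is expressed by using these variables and restricting quantifiers to $D_i$. The step part becomes a first-order condition relating moments $i$ and $i+1$. Under the hypotheses of Lemma 4, a classical sentence can therefore say that a world ends a history of length $n$ whose worlds have prescribed classical properties.

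*Proof of Theorem 3(c).* Take countable sets of new constants $C_0\subseteq C_1\subseteq\cdots$ with each $C_i\setminus C_{i-1}$ infinite, where $C_{-1}=\emptyset$. A *statement* is a pair $(i,\phi)$, where $\phi$ is a first-order sentence in the signature of the problem extended by $C_i$.

A *realisation* of a finite set $p$ of statements is a history $W_0,\dots,W_n$, together with values for the constants in $p$, such that

- those constants that belong to $C_i$, for $i\le n$, take values in $D_i$; and
- $i\le n$ and $W_i\models\phi$ for every $(i,\phi)\in p$.

Call $p$ a *condition* if it has a realisation. The empty set is a condition.

*Claim.* If $p$ has a realisation of length $n$, $c\in C_n$ and $\Diamond L(x)\in\mathcal E$, then $p\cup\{(j,L(c))\}$ is a condition for some $j>n$.

Consider all realisations of $p\cup\{(n,c=c)\}$ of length $n$. Let $\mathcal C$ consist of their last worlds, pointed by the value of $c$. This class is non-empty. It is definable by the encoding above, with the constants replaced by existentially quantified variables. By Lemmas 4 and 2, some member of $\mathcal C$ starts a path of positive length that ends in a vertex satisfying $L$. Appending this path to the corresponding realisation proves the claim.

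Repeated use of the claim shows that every condition $p$ has arbitrarily long realisations. It follows that $p$ can be extended to a condition in each of these ways.

1. Given a statement $(i,\phi)$, add either $(i,\phi)$ or $(i,\neg\phi)$. For this, take a realisation of length at least $i$ and give any new constants values in $D_0$.
2. Given $(i,\exists x\,\phi(x))\in p$, add $(i,\phi(c))$ for an unused $c\in C_i\setminus C_{i-1}$.
3. Given $c\in C_i$ and $\Diamond L(x)\in\mathcal E$, add $(j,L(c))$ for some $j>i$.

There are countably many such tasks, so some increasing sequence of conditions carries out all of them. Let $T_i$ be the set of sentences $\phi$ for which $(i,\phi)$ occurs in this sequence. Then $T_i$ is complete, finitely satisfiable, and has witnesses in $C_i$. Let $V_i$ be its canonical model, whose elements are the constants of $C_i$ modulo equality in $T_i$.

The diagram of each finite substructure of the $\rho$-reduct of $V_i$ is realised in a member of $\mathcal K$. Since $\mathcal K$ is universal, $V_i$ is a world. The sentences of $\mathcal U_0$ are first-order and true throughout every history, so they belong to every $T_i$. Similarly, $\mathcal I\subseteq T_0$. We do not need $V_i$ to satisfy the second-order sentences added during saturation.

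Let $\alpha$ be an equality or an atomic $\tau$-sentence with constants from $C_i$. Then $\alpha\in T_i$ if, and only if, $\alpha'\in T_{i+1}$, because the two statements that decide these sentences are realised together. So sending each constant to itself embeds $\mathrm{out}(V_i)$ into $\mathrm{in}(V_{i+1})$.

After renaming, the $V_i$ form a temporal structure satisfying the step part. Each constant belongs to all but finitely many $C_i$, so the third kind of task makes every element satisfy every $L$ infinitely often. This is a model of the original problem. ∎

## 6 Trees and Linear Orders

Now let $\mathcal K$ be the class of countable forests, with $\rho=\{\le\}$. New nodes may appear anywhere, including between old ones. The Henkin construction does not preserve second-order properties, so we work instead with forests that are definable up to isomorphism.

We use Courcelle's representation of forests [7]. Consider finite or infinite terms over a binary symbol $\bullet$, a unary symbol $\mathit{fg}$, and constants $*$ and $\Omega$. The nodes of the forest $\mathrm{val}(t)$ are the occurrences of $*$ in $t$. Let $w$ be the closest common ancestor in $t$ of distinct nodes $u$ and $v$. Then $u<v$ if $u$ lies in the left subterm of $w$, $v$ lies in the right subterm, and $\mathit{fg}$ does not occur between $w$ and $v$. A term is *regular* if it has finitely many distinct subterms.

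We need two published results.

- **Courcelle [7].** Every countable forest is isomorphic to some $\mathrm{val}(t)$. If $t$ is regular, then $\mathrm{val}(t)$ is, up to isomorphism, the only countable model of a monadic second-order sentence with the finiteness predicate.
- **Rabin [23].** Satisfiability of monadic second-order sentences over the terms of a finite signature is decidable, and every satisfiable sentence holds in a regular term.

To represent forests with $k$ colours, replace $*$ by constants $*_1,\dots,*_k$. Worlds of a monadic problem are coloured forests, and so are pointed worlds. Call a coloured forest *regular* if it is isomorphic to the value of a regular term.

**Lemma 5.**
1. *Satisfiability of monadic classical sentences over countable forests is decidable, and every satisfiable sentence has a regular model.*
2. *If $W$ is a regular world and $a\in W$, then a classical formula defines the isomorphism class of $(W,a)$.*

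*Proof.* (1) The nodes, colours and order of $\mathrm{val}(t)$ are definable in $t$. Finiteness and parity of sets of positions are also monadic second-order definable in terms. So a sentence about $\mathrm{val}(t)$ translates effectively into a sentence about $t$. Add the requirement that there is a node, and apply Rabin's theorem.

(2) Recolouring one leaf of a regular term leaves it regular, so $(W,a)$ is a regular coloured forest $F$. It remains to extend Courcelle's definability result to colours.

For a coloured forest $G$, form an uncoloured forest $G^+$ by attaching $c$ new minimal nodes immediately below each node of colour $c$. The nodes of $G$ are the non-minimal nodes of $G^+$, and their colours can be recovered by counting. Hence $G^+\cong F^+$ if, and only if, $G\cong F$.

The forest $F^+$ is regular. To obtain a term for it, replace each $*_c$ by $s_c$, where $s_0=*$ and $s_{c+1}=\mathit{fg}(*)\bullet s_c$. Thus some sentence characterises $F^+$. Now $G^+$ is uniformly definable within $k+1$ copies of $G$, so this sentence translates into one that holds in $G$ exactly when $G\cong F$. Finally, express the colour marking $a$ by equality with $x$. ∎

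*Proof of Theorem 3(d).* Let $\mathcal R$ consist of the regular worlds satisfying $\mathcal U$. By Lemma 5(1), one of them satisfies $\mathcal I$.

Let $W\in\mathcal R$, $a\in W$ and $\Diamond L(x)\in\mathcal E$. The isomorphism class $\mathcal C$ of $(W,a)$ is definable by Lemma 5(2). By Lemmas 4 and 2, the sentence $\exists x(\theta_k(x)\wedge L(x))$ is satisfiable for some $k\ge1$, where $\theta_k$ defines $R_k(\mathcal C)$. By Lemma 5(1), it has a regular model $V$. Thus a path of length $k$ leads from $(W,a)$ to some $(V,b)$ with $V\in\mathcal R$ and $V\models L(b)$. Lemma 3 gives a model. ∎

**Theorem 4 (Expanding Forests).** *Consider monadic monodic sentences, with equality and set quantifiers, over countable expanding forests with a rigid order.*
1. *The valid sentences are recursively enumerable.*
2. *Satisfiability over finite flows of time $\{0,\dots,n\}$, with $n$ unbounded, is decidable.*

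*Both claims also hold over every CMSO-definable class of countable forests, such as the linear orders, the well-orders or the finite trees.*

*Proof.* (1) By Theorems 1–3, a sentence is valid exactly when the problem obtained from its negation has a refutation. By Lemma 5(1), refutations can be checked effectively.

(2) Here $\bigcirc\psi$ is false at the last moment. For fixed $n$, unfold the temporal operators and encode all worlds in the last one, as in Section 5. The existence of a model with last moment $n$ is then decidable by Lemma 5(1). So satisfiability over finite flows is r.e.

For the complement, take a new proposition $e$. Obtain $\phi^e$ from $\phi$ by replacing $\bigcirc\psi$ with $\bigcirc(e\wedge\psi)$, and $\chi\,\mathrm U\,\psi$ with $\chi\,\mathrm U\,(e\wedge\psi)$, throughout. Then $\phi$ has a model over a finite flow exactly when
$$\phi^e\wedge e\wedge(e\,\mathrm U\,\Box\neg e)$$
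is satisfiable. In one direction, repeat the last world with $e$ false; in the other, keep only the moments where $e$ holds. By (1), the complement is r.e. too.

For a class defined by a sentence $\kappa$, add the conjunct $\Box\kappa$ when testing satisfiability. ∎

The first claim cannot be improved to decidability over the class of all forests, by the undecidability result of [16].

## 7 The Monodic Fragment with Equality

In this section $\rho=\emptyset$, and flexible predicates may have any arity.

**Theorem 5 (Equality over Expanding Domains).**
1. *The set of first-order monodic sentences with equality that are valid over expanding domains is $\Sigma^0_3$-complete.*
2. *For two-variable monodic sentences with equality, finite counting quantifiers and predicates of arity at most two, validity over expanding domains is recursively enumerable.*

*Proof. Upper bounds.* We use Theorem 3(b). Each side condition asserts that a sentence $\psi$ is unsatisfiable, where $\psi$ is first-order except for finitely many closed subformulae $\exists^{\ge\omega}y\,\gamma(y)$.

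Assign a size in $\mathbb N\cup\{\omega\}$ to each such $\gamma$. Replace these subformulae by the resulting truth values, and add first-order axioms enforcing the chosen sizes. This gives a recursive first-order theory, and $\psi$ is satisfiable exactly when some assignment gives a consistent theory.

Satisfiability of $\psi$ is therefore $\Sigma^0_2$, side conditions are $\Pi^0_2$, and the existence of a refutation is $\Sigma^0_3$. In part (2), the side conditions belong to two-variable logic with the quantifiers $\exists^{\ge k}$ for $k\le\omega$. This is contained in the logic proved decidable in [4], so refutations can be checked effectively.

*Lower bound.* Let $S_e$ be the $e$-th r.e. set. The set of $e$ for which $S_e$ is cofinite is $\Sigma^0_3$-complete. We construct a sentence that is satisfiable exactly when $\mathbb N\setminus S_e$ is infinite.

Let $\sigma_e(z)$ be a $\Sigma_1$ formula of arithmetic defining $S_e$. Let $\phi_e$ be the conjunction of the finite theory $\mathrm{PA}^-$ with
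$$\exists z\bigl(\neg\sigma_e(z)\wedge\forall y(Q(y)\equiv y<z)\bigr),$$
written with flexible relation symbols. Every model of $\mathrm{PA}^-$ has $\mathbb N$ as an initial segment and satisfies all true $\Sigma_1$ sentences. So, if $Q$ is finite in a model of $\phi_e$, then $z$ is the standard number $|Q|$, and $|Q|\notin S_e$.

Take the conjunction of
$$\begin{aligned}
&\Box\forall x\forall y\bigl(Q(x)\wedge\bigcirc\neg Q(x)\wedge Q(y)\wedge\bigcirc\neg Q(y)\Rightarrow x=y\bigr),\qquad \Box\Diamond\forall x\,\neg Q(x),\\
&\Box\forall x\bigl(C(x)\Rightarrow\bigcirc C(x)\bigr),\qquad \Box\exists x\bigl(\neg C(x)\wedge\bigcirc C(x)\bigr),\\
&\Box\Diamond\bigl(\phi_e\wedge\forall x(C(x)\Rightarrow Q(x))\bigr).
\end{aligned}$$
The first line is a version of the device used in [10, 25]. It makes $Q$ finite at every moment, because $Q$ loses at most one element per step and is empty infinitely often. The second line gives $|C|\ge n$ at moment $n$. The third then yields arbitrarily large numbers outside $S_e$.

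Conversely, suppose that $\mathbb N\setminus S_e$ is infinite. Use standard arithmetic on $\mathbb N$ at every moment, and put $C=\{0,\dots,n-1\}$ at moment $n$. Divide time into phases. A phase beginning at moment $n$ chooses $k\ge n$ outside $S_e$, sets $Q=\{0,\dots,k-1\}$, and removes one element per step until $Q$ is empty. This is a model. ∎

## 8 The Boundary for Graphs

Let $\mathcal K$ be a *hereditary* class of finite graphs, that is, one closed under induced subgraphs. The edge relation is rigid. A temporal structure is then a growing finite network whose vertices change state.

**Theorem 6 (Boundary of Recursive Enumerability).** *For a hereditary class $\mathcal K$ of finite graphs, the following are equivalent.*
1. *$\mathcal K$ is 2-wqo.*
2. *For monadic problems over $\mathcal K$, temporal resolution with existential derived clauses is complete and has decidable side conditions.*
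3. *The monadic monodic sentences (with set quantifiers and parity) that are valid over $\mathcal K$ are recursively enumerable.*

*If $\mathcal K$ has bounded clique-width and is not 2-wqo, then validity is $\Pi^1_1$-hard already for first-order monadic monodic sentences.*

We use three results on hereditary classes of finite graphs.

- **(G1) Duron, Mählmann and Toruńczyk [12, Theorems 1.3 and 1.4].** A 2-wqo class has bounded clique-width and is labelled-wqo.
- **(G2) Dumas and Lopez [11, Theorem 6].** A class of bounded clique-width that is not 2-wqo existentially transduces all finite paths. In particular, it *defines paths* in the following sense. There are finitely many colours and an existential formula $\eta(x,y)$ such that, for every $n$, some coloured graph from the class has distinct vertices $v_0,\dots,v_n$ with $\eta(v_i,v_j)$ true exactly when $|i-j|=1$.
- **(G3) Courcelle and Oum [8].** For each $k$, CMSO satisfiability over finite graphs of clique-width at most $k$ is decidable. A class of unbounded clique-width is mapped by some CMSO transduction to a class containing arbitrarily large square grids.

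**Lemma 6.** *If $\mathcal K$ defines paths, then satisfiability of first-order monadic monodic sentences over $\mathcal K$ is $\Sigma^1_1$-hard.*

*Proof.* We reduce from the following $\Sigma^1_1$-hard problem [2]: does a given nondeterministic two-counter machine, started in state $q_0$ with zero counters, have a run that visits $q_0$ infinitely often?

Use propositions for the states, predicates for the colours, and unary predicates $N$ and $Z$. For each counter, use two further unary predicates $H$ and $B$. The sentence requires the following at every moment.

- Every element keeps its colour, and elements of $N$ or $Z$ remain in these sets.
- Each of $Z$, $H$ and $B$ is a singleton contained in $N$.
- On $N$, the relation $\eta$ is symmetric and irreflexive, with degrees at most two. The element of $Z$ has degree at most one.
- If $H=Z$, then $B=Z$. Otherwise the elements of $H$ and $B$ are $\eta$-adjacent.

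Since $\eta$ is existential, its edges persist. The union of the graphs $(N,\eta)$ over all moments therefore obeys the same degree bounds. In this union, the component of $Z$ is a finite or infinite path $u_0,u_1,\dots$, with $Z=\{u_0\}$.

A counter value $k$ is represented by $H=\{u_k\}$ and $B=\{u_{\max(k-1,0)}\}$. The zero test is $H=Z$, and the operations are the universal closures of
$$\begin{array}{ll}
\text{keep:}&(H(x)\Rightarrow\bigcirc H(x))\wedge(B(x)\Rightarrow\bigcirc B(x)),\\
\text{increment:}&(H(x)\Rightarrow\bigcirc B(x))\wedge(B(x)\Rightarrow\bigcirc\neg H(x)),\\
\text{decrement:}&(B(x)\Rightarrow\bigcirc H(x))\wedge(H(x)\Rightarrow\bigcirc\neg B(x)).
\end{array}$$
An increment moves $B$ to $u_k$ and forces $H$ to the neighbour of $u_k$ not previously marked by $B$, which is $u_{k+1}$. A decrement is impossible when $k=0$. When $k>0$, it moves $H$ to $u_{k-1}$ and forces $B$ to $u_{\max(k-2,0)}$.

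The sentence also specifies the initial configuration, says that at each moment exactly one state holds and some transition is taken, and contains $\Box\Diamond q_0$. Every model then yields a recurrent run.

For the converse we need a single growing sequence of graphs. Let $\eta$ have $r$ existential quantifiers. An *$n$-segment* is a coloured graph from $\mathcal K$ whose vertices are covered by distinct vertices $v_0,\dots,v_n$ and $2r$-tuples $\bar w_1,\dots,\bar w_n$, such that

- $\bar w_i$ supplies witnesses for $\eta(v_{i-1},v_i)$ and $\eta(v_i,v_{i-1})$; and
- $\eta(v_i,v_j)$ fails whenever $|i-j|\ne1$.

The listed vertices and tuples are part of the segment. The class $\mathcal K$ is hereditary, and failure of $\eta$ passes to induced subgraphs. Hence $n$-segments exist for every $n$, and truncating an $(n+1)$-segment gives an $n$-segment. There are finitely many $n$-segments up to isomorphism, so König's lemma gives a chain $G_0\subseteq G_1\subseteq\cdots$ of them.

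Given a recurrent run, use $G_n$ at moment $n$, with $N=\{v_0,\dots,v_n\}$ and $Z=\{v_0\}$. The counters are at most $n$ at that moment, so they can be represented as above. This gives a model. ∎

*Proof of Theorem 6.* (1)⇒(2). Completeness follows from (G1) and Theorem 3(a).

For decidability, we recall the standard argument that $\mathcal K$ has finitely many minimal forbidden induced subgraphs. Suppose that $F_1,F_2,\dots$ are pairwise non-isomorphic ones. Delete a vertex from each, and colour the remaining vertices by adjacency to it. A colour-preserving embedding between two of the resulting graphs extends to an embedding $F_i\to F_j$, contrary to minimality.

Thus $\mathcal K$ is defined by a first-order sentence and has bounded clique-width. Treating the flexible predicates as set variables, we can decide the side conditions by (G3).

(2)⇒(3). Enumerate the refutations, and use Theorems 1 and 2.

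(3)⇒(1). Suppose that $\mathcal K$ is not 2-wqo. If it has bounded clique-width, then (G2) and Lemma 6 show that validity is $\Pi^1_1$-hard. This also proves the last assertion of the theorem.

Otherwise, take the transduction from (G3). Given a Turing machine, we can write a CMSO sentence saying that some output of the transduction is a square grid carrying a halting computation of the machine. This sentence has a model in $\mathcal K$ exactly when the machine halts. Any world gives a temporal structure by repetition. So validity is $\Pi^0_1$-hard, and hence is not r.e. ∎

For example, the logic is r.e. over growing finite cographs. It is $\Pi^1_1$-hard over growing finite acyclic graphs. Comparing this with Theorem 4, we see that the ancestor order of a tree can safely be made rigid, while its edges cannot.

*Note 2.* Theorem 3(c) gives a positive result for infinite graphs too. Let $\mathcal K$ be a universal labelled-wqo class of countable graphs. By the proof above, it is defined by a first-order sentence, and its finite members have bounded clique-width. By [6], its countable members are values of infinite clique-width terms with boundedly many labels. Rabin's theorem then decides the side conditions. So the first-order monadic monodic sentences valid over $\mathcal K$ are r.e.

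## 9 Conclusions

Over expanding domains, temporal resolution extends to equality, rigid relations and set quantifiers under the well-quasi-ordering hypotheses of Theorem 3. This gives an r.e. temporal logic built on the monadic second-order theory of countable forests. It determines the exact complexity of the monodic fragment with equality. For hereditary classes of finite graphs, it also identifies exactly when the monadic monodic logic built on CMSO is r.e.

We have not shown that the equivalence in Theorem 6 extends to infinite worlds. Note 2 assumes that the countable coloured graphs are well-quasi-ordered, and we do not know whether this follows from the same property of the finite ones. A practical question also remains: our enumeration searches through all admissible formulae, and an implementation would need a guided loop search. The forward construction in Lemma 4 is a possible starting point.
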